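# Convergence of Alternating Optimization for Mutual Information Optimal Density Control with Degenerate Limit Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steering of a discrete-time linear system between two Gaussian distributions under mutual information (MI) regularization. Enami and Kashima proved that a cluster point of alternating optimization is coordinate-wise optimal if its prior is nondegenerate. This hypothesis can fail for every initialization, and we analyze convergence without it. For every system and every terminal covariance outside a closed null set, their algorithm converges, from any nondegenerate initial prior, along a set of iterations of density one. The limit is coordinate-wise optimal and satisfies a stronger water-filling condition. We then move the prior from the input to the state. Under the original assumptions alone, the whole sequence of the resulting algorithm converges to a point with the same optimality properties, and the rate is linear outside the null set. The results carry over to Schrödinger bridges with reference refinement.

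## 1 Introduction

Density control steers the state distribution of a system to a given target. It has been combined with entropy regularization [10] and, by Enami and Kashima [7], with MI regularization. The latter problem is nonconvex. In the noise-free case with injective input matrices, it is equivalent to a generalized Schrödinger bridge problem whose reference process is optimized as well, in the spirit of [14].

The algorithm of [7] alternates between the policy and a Gaussian prior on the input. Theorems 1 and 2 of [7] show that cluster points exist, are admissible, and are optimal in the prior. Optimality in the policy is obtained only when the prior of the cluster point is nondegenerate. Convergence of the iterates and rates are not addressed.

Degenerate priors are a normal feature of MI regularization. Without a terminal constraint, optimal controllers obey a water-filling rule that switches off input directions [6, 8], while cluster points of alternating optimization are known only to satisfy a weaker fixed-point equation [6]. The algorithm is a Bregman proximal method with the log-determinant kernel. The recent convergence theory in [3] does not cover it, since that theory concerns separable kernels and its key inequality can fail even for the scalar logarithm.

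**Contributions.** Under the assumptions of [7, Theorem 1], we prove the following.

1. For the algorithm of [7], a coordinate-wise optimal cluster point always exists. Every cluster point is coordinate-wise optimal if the target covariance lies strictly below or strictly above the uncontrolled one. Under the nondegeneracy hypothesis of [7], the whole sequence converges (Theorem 1).
2. For generic targets, the same algorithm converges along a set of iterations of density one to a single water-filling point, which may be degenerate. We also find the exact linear growth of the inverse prior covariances. The whole sequence converges if the limit is a local minimizer or the input is scalar (Theorem 2).
3. For an alternating algorithm with state priors, the whole sequence converges to a coordinate-wise optimal water-filling point for **all** data. The rate is linear for generic targets (Theorem 3). By contrast, the error of the original algorithm is at least of order $1/i$ whenever its limit is degenerate.

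We do not prove whole-sequence convergence of the original algorithm for all data.

Several tools come from earlier work. Conditional covariances serve as max-det variables in [15]. Our second algorithm is a difference-of-convex iteration [12], a type of method used for other covariance steering problems in [2, 13]. Lemma 5 follows the usual Kurdyka–Łojasiewicz argument [1, 11]. The use of Sard's theorem follows tame optimization [4, 9], and summing the dual updates to identify a boundary limit is familiar for Bregman methods [3]. The steps specific to this paper are a mean-square bound on the multipliers and a backward induction that recovers all the variables from the terminal multiplier.

**Organization.** Section 2 states the problem, and Section 3 develops its optimality conditions. Section 4 contains the algorithms and the convergence theorems. Section 5 treats Schrödinger bridges, Section 6 gives two examples, and Section 7 concludes.

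**Notation.** We write $\mathbb S^n$ for the symmetric matrices, $|A|$ for the determinant, $A^\dagger$ for the pseudoinverse, and $A_+$ for the positive semidefinite part. The Frobenius inner product and norm, also for tuples, are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We put
$$D(U,R):=2\mathcal D_{\rm KL}[\mathcal N(0,U)\|\mathcal N(0,R)].$$
This is finite exactly when $\mathrm{Im}\,U=\mathrm{Im}\,R$, and it equals $\mathrm{Tr}(R^{-1}U-I)-\log|R^{-1}U|$ for $U,R\succ0$. Unless stated otherwise, $k$ ranges over $0,\dots,T-1$. The letter $c$ denotes positive constants independent of the iteration.

A sequence $a_i$ *converges in density* to $a$ if $\{i:\|a_i-a\|>\varepsilon\}$ has density zero for every $\varepsilon>0$. Equivalently, it converges along an index set of density one. For bounded sequences this is also equivalent to $\ell^{-1}\sum_{i<\ell}\|a_i-a\|^2\to0$. *Definable* refers to the real exponential field, which is o-minimal [16].

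## 2 Formulation of MI Optimal Density Control

**Problem 1** ([7]). Minimize
$$J(\pi,\rho):=\mathbb E\Big[\sum_k\tfrac12\|u_k\|^2+\mathcal D_{\rm KL}[\pi_k(\cdot|x_k)\|\rho_k]\Big]$$
over policies $\pi$ and priors $\rho_k=\mathcal N(0,R_k)$, $R_k\succeq0$, subject to
$$x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad u_k\sim\pi_k(\cdot|x_k),$$
$$x_0\sim\mathcal N(0,\Sigma_{\rm ini}),\qquad x_T\sim\mathcal N(0,\Sigma_{\rm fin}).$$
Here $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $\Sigma_{\rm ini},\Sigma_{\rm fin}\succ0$, and $w_k\sim\mathcal N(0,W_k)$ is independent of the past.

Let $\mathcal R$ be the class of these priors, and $\mathcal R_+$ the subclass with all $R_k\succ0$. Let $\mathcal P$ be the class of policies $\mathcal N(K_kx,V_k)$ with $\mathrm{Im}\,K_k\subset\mathrm{Im}\,V_k$. A feasible pair with finite cost is *admissible*. It is *coordinate-wise optimal* if $\rho$ minimizes $J(\pi,\cdot)$ over $\mathcal R$ and $\pi$ minimizes $J(\cdot,\rho)$ over all feasible policies.

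Throughout, we make the assumptions of [7, Theorem 1]. We also exclude the trivial case in which all $B_k$ vanish.

**Assumption 1.** Every $A_k$ is invertible, and some policy is admissible for some prior in $\mathcal R_+$.

We use two results of [7, Propositions 1 and 2, Corollary 1, Remarks 3 and 5].

- **(F1)** For fixed $\rho\in\mathcal R$, any admissible policy can be replaced by an admissible policy in $\mathcal P$ without increasing $J$.
- **(F2)** For every $\rho\in\mathcal R_+$ there is a unique optimal policy $\pi^\rho$. It belongs to $\mathcal P$ and has $V_k\succ0$.

Replacing $x_k$ by $A_{T-1}\cdots A_kx_k$ changes neither the inputs, the cost, nor $x_T$. **We therefore take $A_k=I$**, with $B_k,W_k,\Sigma_{\rm ini}$ transformed accordingly. The reachable subspace is then $\sum_k\mathrm{Im}\,B_k$, and the terminal covariance under zero input is $\Sigma_{\rm free}:=\Sigma_{\rm ini}+\sum_kW_k$.

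For $\pi\in\mathcal P$, let $z$ collect the moments $X_k=\mathbb E[x_kx_k^\top]$, $Y_k=\mathbb E[u_kx_k^\top]$, $U_k=\mathbb E[u_ku_k^\top]$ and $X_T$. They satisfy
$$X_0=\Sigma_{\rm ini},\qquad X_{k+1}=X_k+B_kY_k+Y_k^\top B_k^\top+B_kU_kB_k^\top+W_k,\tag{1}$$
$$Z_k:=\begin{bmatrix}X_k&Y_k^\top\\Y_k&U_k\end{bmatrix}\succeq0,\qquad P_k:=X_k-Y_k^\top U_k^\dagger Y_k\succ0.\tag{2}$$
Indeed, when $X_k\succ0$, both $P_k\succ0$ and $\mathrm{Im}\,K_k\subset\mathrm{Im}\,V_k$ say that no nonzero linear function of $x_k$ is determined by $u_k$. Moreover, $P_k$ is the largest matrix with $Z_k\succeq\mathrm{diag}(P_k,0)$. Hence $P_k$ is concave in $Z_k$, and $X_{k+1}\succeq P_k$.

Let $\mathcal Z_0$ be the convex set defined by (1) and (2), and let $\mathcal Z:=\{z\in\mathcal Z_0:X_T=\Sigma_{\rm fin}\}$. The smooth formulas $K_k=Y_kX_k^{-1}$ and $V_k=U_k-K_kX_kK_k^\top$ identify $\mathcal Z_0$ with $\mathcal P$. Convergence of policies and priors means convergence of these parameters and of $R_k$. The chain rule for the KL divergence gives
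$$2J(\pi,\rho)=f(z)+\sum_kD(U_k,R_k),\qquad f(z):=\sum_k\big(\mathrm{Tr}\,U_k+\log|X_k|-\log|P_k|\big).\tag{3}$$
The optimal prior for $z$ is thus $R_k=U_k$. When we regard $z$ as a pair $(\pi,\rho)$, this prior is understood.

**Lemma 1.** Every sublevel set of $f$ in $\mathcal Z$ is compact, and $P_k\succeq c^{-1}I$ on it.

*Proof.* Suppose $f(z)\le a$. From $P_k\preceq X_k$ and $|P_k|\ge e^{-a}|X_k|$ we get $X_{k+1}\succeq P_k\succeq e^{-a}X_k$. This gives the lower bound. Boundedness follows from $\mathrm{Tr}\,U_k\le a$, $Z_k\succeq0$ and (1). Finally, if points of the sublevel set converge to $z$ and their matrices $P_k$ converge to $P_k'$, maximality gives $P_k(z)\succeq P'_k\succ0$. Hence $z\in\mathcal Z$ and $f(z)\le a$. $\square$

## 3 Optimality Conditions for MI Optimal Density Control

### 3.1 Stationary Points

For $z\in\mathcal Z_0$ and multipliers $\Pi=\{\Pi_k\}_{k=0}^T\subset\mathbb S^n$, put
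$$N_k:=\Pi_{k+1}B_k,\qquad H_k:=I+B_k^\top N_k-N_k^\top P_kN_k.$$
Consider the following conditions, for all $k$:

- **(S1)** $\Pi_{k+1}-\Pi_k=P_k^{-1}-X_k^{-1}$;
- **(S2)** $Y_k^\top=-P_kN_kU_k$;
- **(S3)** $H_kU_k=0$;
- **(S4)** $H_k\succeq0$.

We call $(z,\Pi)$, and also $z$, *weakly stationary* if (S1)–(S3) hold, and *stationary* if all four hold. Condition (S2) implies
$$X_k=P_k+P_kN_kU_kN_k^\top P_k,\qquad H_kU_k=U_k+N_k^\top(B_kU_k+Y_k^\top).\tag{4}$$
Define
$$L_k:=\begin{bmatrix}P_k^{-1}&N_k\\N_k^\top&I+B_k^\top N_k\end{bmatrix},\qquad\hat Z_k:=Z_k-\mathrm{diag}(P_k,0)\succeq0.$$
The matrices $\hat Z_k$ and $[Y_k\ U_k]^\top$ have the same image. Thus (S2) and (S3) together are equivalent to $L_k\hat Z_k=0$, while (S4) is equivalent to $L_k\succeq0$.

Let $\mathcal L\subset\mathbb S^n$ be the space of all sums $\sum_k(B_kY_k+Y_k^\top B_k^\top)$ with arbitrary $Y_k$. Then $\mathcal L^\perp=\{\Lambda:\Lambda B_k=0\ \text{for all }k\}$. Adding one element of $\mathcal L^\perp$ to every $\Pi_k$ does not affect the conditions, so we normalize $\Pi_T\in\mathcal L$ unless stated otherwise. On a sublevel set of $f$ in $\mathcal Z$,
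$$H_k\preceq cI-c^{-1}N_k^\top N_k,\qquad\|\Pi\|\le c\sum_k\big(\|N_k\|+\|\Pi_{k+1}-\Pi_k\|\big).\tag{5}$$
The first bound follows from Lemma 1 and Young's inequality. The second holds because its right side is a norm on normalized multipliers. It also holds under the normalization $\Pi_0\in\mathcal L$.

**Lemma 2.** Suppose that pairs satisfying (S2), with moments in a sublevel set of $f$ in $\mathcal Z$, converge to $(z,\Pi)$. Then $P_k$, $H_k$ and $f$ converge to their values at $(z,\Pi)$.

*Proof.* Any cluster value $P'$ of $P_k$ satisfies $Y_k^\top=-P'N_kU_k$ and, by (4), $X_k=P'+P'N_kU_kN_k^\top P'$. Therefore $X_k-Y_k^\top U_k^\dagger Y_k=P'$. $\square$

The next lemma shows that the conditions can be solved in either direction of time. Define
$$\Theta_k:=N_k^\top(X_{k+1}-W_k)N_k-B_k^\top N_k-I,$$
which depends only on $(X_{k+1},\Pi_{k+1})$.

**Lemma 3.** Suppose that (S2) and (S3) hold at time $k$.

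(i) We have $\Theta_k=U_k-H_k$. In particular, (S4) is equivalent to the water-filling rule $U_k=(\Theta_k)_+$. The triple $(X_{k+1},\Pi_{k+1},U_k)$ determines $P_k,X_k,Y_k$.

(ii) If (S1) also holds at time $k$, then $I+B_kK_k$ is invertible and
$$\begin{aligned}\Theta_k&=B_k^\top(\Pi_kX_k\Pi_k-\Pi_k)B_k-I,\\K_k&=-U_k(I+U_k)^{-1}B_k^\top\Pi_k,\qquad\Pi_{k+1}=\Pi_k(I+B_kK_k)^{-1}.\end{aligned}\tag{6}$$

*Proof.* We omit the subscript $k$. Put $C=PN-B$ and $\Xi=N^\top PN$, so that $N^\top C=\Xi-N^\top B=I-H$. By (1), (4) and (S3),
$$X_{k+1}-W=P+CUC^\top,\qquad(X_{k+1}-W)N-B=C(I+U).$$
Multiplying the second identity by $N^\top$ gives $\Theta+I=I+U-H$. Since $U\succeq0$ and $HU=0$, we have $H\succeq0$ exactly when $U=\Theta_+$. The second identity determines $C$, and the first then determines $P$. Now (S2) and (4) give $Y$ and $X$.

For (ii), condition (S1) gives $\Pi_{k+1}-\Pi=P^{-1}(X-P)X^{-1}=-NK$. Hence $\Pi=\Pi_{k+1}(I+BK)$ and $\Pi B=N(I+KB)$. Since $N^\top X=(I+\Xi U)N^\top P$, we have $(I+U\Xi)K=-UN^\top$, and so
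$$(I+U\Xi)(I+KB)=I+U.\tag{7}$$
Thus $I+KB$, and with it $I+BK$, is invertible. Next,
$$X\Pi B=XN+Y^\top N^\top B=PN(I+U),$$
which together with (S2) gives the formula for $K$. Finally, using (7) and $HK=0$,
$$\begin{aligned}B^\top(\Pi X\Pi-\Pi)B&=\big[(I+U)\Xi-B^\top N\big](I+KB)\\&=(I-H+U\Xi)(I+KB)=I+U-H.\qquad\square\end{aligned}$$

**Lemma 4.** If $(z^*,\Pi)$ is weakly stationary, then for every $z\in\mathcal Z_0$,
$$f(z)-f(z^*)+\langle\Pi_T,X_T-X_T^*\rangle=\sum_k\big(\langle L_k^*,\hat Z_k\rangle+D(P_k,P_k^*)-D(X_k,X_k^*)\big).\tag{8}$$

*Proof.* By (S1) and (1),
$$\begin{aligned}\langle L_k^*,\hat Z_k\rangle={}&\mathrm{Tr}\,U_k+\langle(X_k^*)^{-1},X_k\rangle-\langle(P_k^*)^{-1},P_k\rangle\\&+\langle\Pi_{k+1},X_{k+1}-W_k\rangle-\langle\Pi_k,X_k\rangle.\end{aligned}$$
Summing shows that the two sides of (8) differ by a constant. Both vanish at $z^*$. $\square$

### 3.2 Optimal Policy for Fixed Prior

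**Proposition 1.** Let $z\in\mathcal Z$.

(i) If $U_k,R_k\succ0$ for all $k$, then $z$ is optimal for the prior $R$ if and only if some $\Pi$ satisfies (S1), (S2) and $H_k=U_k^{-1}-R_k^{-1}$.

(ii) If some $\Pi$ satisfies (S1), (S2) and $U_kH_kU_k=0$, then $z$ is coordinate-wise optimal. In particular, this holds for weakly stationary points.

*Proof.* Up to a constant, (3) equals
$$\sum_k\big(\langle I+R_k^{-1},U_k\rangle+\log|X_k|-\log|Z_k|\big).$$
This is smooth on $\{Z_k\succ0\}$. It is convex because $|Z_k|/|X_k|=|V_k|$ and $V_k$ is concave in $Z_k$. The constraints are affine, so optimality is equivalent to the Lagrange condition
$$Z_k^{-1}=\begin{bmatrix}X_k^{-1}+\Pi_{k+1}-\Pi_k&N_k\\N_k^\top&I+R_k^{-1}+B_k^\top N_k\end{bmatrix}.$$
The upper blocks of $Z_k^{-1}$ are $P_k^{-1}$ and $-P_k^{-1}Y_k^\top U_k^{-1}$. The Schur complement of its upper left block is $U_k^{-1}$. This proves (i), also when the input dimension depends on $k$ or is zero.

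For (ii), let the columns of $O_k$ form an orthonormal basis of $\mathrm{Im}\,U_k$. By (F1) and (3), it suffices to compare with policies in $\mathcal P$ whose input covariance has this image. Writing $u_k=O_k\bar u_k$ gives a problem with input matrix $B_kO_k$ and nondegenerate prior covariance $O_k^\top U_kO_k$. Conditions (S1) and (S2) are preserved, and $H_k$ becomes $O_k^\top H_kO_k=0$. Part (i) gives optimality of the policy, and (3) gives optimality of the prior. $\square$

MI is symmetric in its arguments. It is therefore also the minimum, over distributions $\nu_k$ of the *state*, of $\mathbb E\,\mathcal D_{\rm KL}[p(x_k\in\cdot\,|u_k)\|\nu_k]$. Fixing a state prior $\nu_k=\mathcal N(0,S_k)$ leads to the following problem.

**Problem 2.** Given $S_k\succ0$, minimize $f(z)+\sum_kD(X_k,S_k)$ over $z\in\mathcal Z$.

The concave terms $\log|X_k|$ cancel, so Problem 2 is equivalent to the convex program
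$$\begin{aligned}\min\ &\sum_k\big(\mathrm{Tr}\,U_k+\langle S_k^{-1},X_k\rangle-\log|\tilde P_k|\big)\\\text{s.t. }&(1),\quad X_T=\Sigma_{\rm fin},\quad Z_k\succeq\mathrm{diag}(\tilde P_k,0),\quad\tilde P_k\succ0.\end{aligned}\tag{9}$$

**Proposition 2.** Problem 2 has a unique solution. It is characterized by the existence of $\Pi$ satisfying (S2)–(S4) and
$$\Pi_{k+1}-\Pi_k=P_k^{-1}-S_k^{-1}.\tag{10}$$
Consequently, $z\in\mathcal Z$ is stationary exactly when it solves Problem 2 with $S_k=X_k$. Every local minimizer of $f$ on $\mathcal Z$ is stationary.

*Proof.* Existence follows from Lemma 1, and $\tilde P_k=P_k$ at an optimum. By (F2), program (9) satisfies Slater's condition. Its KKT conditions say that (10) holds and that the multiplier of the matrix inequality is $L_k$, with $L_k\succeq0$ and $L_k\hat Z_k=0$. This is the stated characterization.

All solutions of a convex program share the same multipliers. Lemma 3(i) then determines the solution backward from $X_T$, which proves uniqueness. A local minimizer $z$ of $f$ is also a local minimizer of the convex Problem 2 with $S_k=X_k$, and hence solves it. $\square$

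**Remark 1.** Coordinate-wise optimality only compares policies with the same input supports. A stationary point is also better than every other point of $\mathcal Z$ with the same state covariances, whatever its input supports.

### 3.3 Generic Terminal Covariances

By (1), $X_T$ lies in $\mathcal A:=\Sigma_{\rm free}+\mathcal L$, which is all of $\mathbb S^n$ for a reachable system. The targets satisfying Assumption 1 form a nonempty open subset of $\mathcal A$. Indeed, they are the image of the open set $\{Z_k\succ0\}$ under the surjective affine map $\{Y_k,U_k\}\mapsto X_T$.

Given $\Pi_0\in\mathcal L$ and $\Gamma=\{\Gamma_k\}\subset\mathbb S^n$, run the following recursion from $X_0=\Sigma_{\rm ini}$. At time $k$, apply (6) with $\Pi_k+\Gamma_k$ in place of $\Pi_k$ and with $U_k=(\Theta_k)_+$. Then set $Y_k=K_kX_k$ and apply (1). Denote the resulting moments by $\Psi(\Pi_0,\Gamma)$.

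The map $\Psi$ is semialgebraic and locally Lipschitz on the open set where all the inverses exist. Let $\psi(\Pi_0)\in\mathcal A$ be the terminal covariance of $\Psi(\Pi_0,0)$.

**Proposition 3.** There is a closed null set $\mathcal E\subset\mathcal A$, depending only on the system and $\Sigma_{\rm ini}$, such that the following hold for $\Sigma_{\rm fin}\notin\mathcal E$.

- **(G1)** Weakly stationary pairs with moments in $\mathcal Z$ and equal values of $f$ have the same $\Pi_T$.
- **(G2)** No $z\in\mathcal Z$ and $\Lambda\in\mathcal L\setminus\{0\}$ satisfy $\Lambda B_kU_k=0$ and $Y_k\Lambda B_k=0$ for all $k$.
- **(G3)** Near each point of $\psi^{-1}(\Sigma_{\rm fin})$, the map $\psi$ is $C^1$ with invertible derivative.

*Proof.* We use two facts from [5]. For any finite $r$, a definable set is a finite union of $C^r$ manifolds on which finitely many given definable maps are $C^r$. The closure of a definable null set is null.

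We also need an elementary observation. If $\hat Z(t)\succeq0$ is differentiable on an open interval around $0$, and $L$ is symmetric with $L\hat Z(0)=0$, then
$$\langle L,\hat Z'(0)\rangle=0.\tag{11}$$
Indeed, $L$ is a linear combination of matrices $vv^\top$ with $v\in\ker\hat Z(0)$, and each $v^\top\hat Z(t)v$ is minimal at $t=0$.

For (G1), consider the definable set of all couples of weakly stationary pairs $(z,\Pi)$, $(\tilde z,\tilde\Pi)$ with $z,\tilde z\in\mathcal Z_0$ and
$$X_T=\tilde X_T,\qquad f(z)=f(\tilde z),\qquad\Pi_T\ne\tilde\Pi_T.$$
Partition it into $C^r$ manifolds, with $r$ large, on which $P_k(z)$ and $P_k(\tilde z)$ are $C^r$. Differentiating (8) at its base point and using (11) gives, on each manifold,
$$-\langle\Pi_T,dX_T\rangle=df=-\langle\tilde\Pi_T,dX_T\rangle.$$
Since $0\ne\Pi_T-\tilde\Pi_T\in\mathcal L$, the map $X_T$ into $\mathcal A$ is nowhere a submersion. Its image is null by Sard's theorem.

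For (G2), partition in the same way the set of pairs $(z,\Lambda)$ with $z\in\mathcal Z_0$ and $\Lambda\in\mathcal L\setminus\{0\}$ that satisfy the two equations. The matrices
$$\bar L_k=\begin{bmatrix}0&\Lambda B_k\\B_k^\top\Lambda&B_k^\top\Lambda B_k\end{bmatrix}$$
satisfy $\bar L_k\hat Z_k=0$. By (11) and (1), $0=\sum_k\langle\bar L_k,d\hat Z_k\rangle=\langle\Lambda,dX_T\rangle$. The image under $X_T$ is again null.

For (G3), the semialgebraic map $\psi$ is $C^1$ outside a relatively closed null set. The image of that set is null, because $\psi$ is locally Lipschitz and $\dim\mathcal L=\dim\mathcal A$. The critical values on the remaining set are null by Sard's theorem.

All these exceptional sets are definable. Take $\mathcal E$ to be the closure of their union. $\square$

## 4 Alternating Optimization for MI Optimal Density Control

### 4.1 Alternating Optimization Algorithms

**Algorithm 1** ([7]). Choose $\rho^{(0)}\in\mathcal R_+$ and repeat:

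- **P-step:** Set $\pi^{(i)}:=\pi^{\rho^{(i)}}$, with moments $z^{(i)}$.
- **R-step:** Set $R_k^{(i+1)}:=U_k^{(i)}$.

**Algorithm 2.** Choose $S_k^{(0)}\succ0$ and repeat:

- **P-step:** Let $z^{(i)}$ solve (9) with $S=S^{(i)}$, and let $(\pi^{(i)},\rho^{(i)})$ be the associated pair.
- **S-step:** Set $S_k^{(i+1)}:=X_k^{(i)}$.

Like the P-step of [7], program (9) is a max-det problem with one matrix inequality of size $n+m$ per time step.

**Lemma 5.** Let $C^{(i)}$ denote $R^{(i)}$ in Algorithm 1 or $S^{(i)}$ in Algorithm 2. If $\{C^{(i)}\}$ has a positive definite cluster point $C^*$, then $\sum_i\|C^{(i+1)}-C^{(i)}\|<\infty$, and $z^{(i)}$ converges to a stationary point.

*Proof.* Let $M_k(z)$ denote $U_k$ or $X_k$, respectively. For $C\succ0$ put
$$F(C):=\min_{z\in\mathcal Z}\Big\{f(z)+\sum_kD(M_k(z),C_k)\Big\}.$$
The minimizer $z(C)$ is unique, and it is continuous in $C$ by Lemma 1 and lower semicontinuity. Bounding $F(C')-F(C)$ above and below with the competitors $z(C)$ and $z(C')$ shows that $F$ is $C^1$, with
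$$\nabla_kF(C)=C_k^{-1}\big(C_k-M_k(z(C))\big)C_k^{-1}.$$

We have $F(C^{(i+1)})\le f(z^{(i)})\le F(C^{(i)})$, so the iterates are bounded. Put $e_i=F(C^{(i)})-F(C^*)$ and $d_i=\|C^{(i+1)}-C^{(i)}\|$. Then $e_i\downarrow0$. Strong convexity of $-\log|\cdot|$ on bounded sets gives
$$e_i-e_{i+1}\ge\sum_kD(C_k^{(i+1)},C_k^{(i)})\ge c^{-1}d_i^2.\tag{12}$$
If some $e_i=0$, the sequence is constant from then on. Suppose all $e_i>0$.

Since $F$ is definable, the Kurdyka–Łojasiewicz inequality [1, 11] applies. It provides a continuous concave increasing function $\varphi$ with $\varphi(0)=0$, differentiable away from $0$, such that $\varphi'(e_i)\|\nabla F(C^{(i)})\|\ge1$ whenever $C^{(i)}$ lies in a small ball around $C^*$. In this ball $\|\nabla F(C^{(i)})\|\le cd_i$. Concavity and (12) give
$$d_i\le c\big(\varphi(e_i)-\varphi(e_{i+1})\big).$$
Start from an iterate sufficiently close to $C^*$ and sum. The sequence stays in the ball and has finite length.

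Hence $z^{(i)}\to z(C^*)$ and $M_k(z(C^*))=C_k^*$. This point is stationary by Proposition 1(i) or Proposition 2. $\square$

### 4.2 Convergence Analysis of Algorithm 1

Let $J_i:=J(\pi^{(i)},\rho^{(i)})$, which decreases to a limit $J_\infty$. By Proposition 1, there are multipliers $\Pi^{(i)}$ satisfying (S1), (S2) and
$$H_k^{(i)}=(R_k^{(i+1)})^{-1}-(R_k^{(i)})^{-1}.\tag{13}$$
We have no uniform bound on these multipliers as the prior degenerates. However, (13) telescopes, and this bounds them on average. Put
$$E_k^{(i)}:=(U_k^{(i)})^{1/2}H_k^{(i)}(U_k^{(i)})^{1/2},\qquad r_i:=\sum_k\|H_k^{(i)}U_k^{(i)}\|.$$

**Lemma 6.** The iterates of Algorithm 1 have the following properties.

(i) $f(z^{(i)})\downarrow2J_\infty$, $E_k^{(i)}\to0$, and $U_k^{(i)}-R_k^{(i)}\to0$.

(ii) $(R_k^{(i)})^{-1}\preceq c(i+1)I$, $\ \ell^{-1}\sum_{i<\ell}\|\Pi^{(i)}\|^2\le c$, and $\ell^{-1}\sum_{i<\ell}r_i^2\to0$.

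(iii) Every index set of positive upper density contains a subsequence along which $(z^{(i)},\Pi^{(i)})$ converges to a weakly stationary pair with $f=2J_\infty$.

*Proof.* Put $\delta_i=\sum_kD(U_k^{(i)},R_k^{(i)})$. Then $2J_{i+1}\le f(z^{(i)})=2J_i-\delta_i$, so $\sum_i\delta_i\le2J_0$. Each eigenvalue $\lambda$ of $(R_k^{(i)})^{-1}U_k^{(i)}$ satisfies $\lambda-\log\lambda-1\le\delta_i$, and hence $(\lambda-1)^2\le c\delta_i$. The eigenvalues of $E_k^{(i)}$ are the numbers $1-\lambda$. Thus $\|E_k^{(i)}\|^2\le c\delta_i$, and (i) follows because the iterates are bounded.

Summing (13) and using (5) gives
$$0\prec(R_k^{(\ell)})^{-1}\preceq(R_k^{(0)})^{-1}+c\ell I-c^{-1}\sum_{i<\ell}(N_k^{(i)})^\top N_k^{(i)}.$$
This proves the first bound in (ii) and shows that $\sum_{i<\ell}\|N_k^{(i)}\|^2\le c\ell$. By (S1) and Lemma 1, the differences $\Pi_{k+1}^{(i)}-\Pi_k^{(i)}$ are bounded, so (5) gives the second bound.

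Since $HU=U^{-1/2}EU^{1/2}$, the first bound yields $r_i^2\le c(i+1)\delta_i$. Kronecker's lemma gives the last claim of (ii).

Now take an index set of positive upper density. By Markov's inequality, its subset on which $\|\Pi^{(i)}\|\le a$ still has positive upper density when $a$ is large. By (ii), $\liminf r_i=0$ on this subset. Lemmas 1 and 2 give the required subsequence. $\square$

**Theorem 1.** Under Assumption 1, Algorithm 1 has the following properties for every $\rho^{(0)}\in\mathcal R_+$.

(i) Every cluster point $(\pi^\circ,\rho^\circ)$ has cost $J_\infty$. It is coordinate-wise optimal if its prior preserves the reachable subspace, that is, if
$$\sum_k\mathrm{Im}(B_kR_k^\circ)=\sum_k\mathrm{Im}\,B_k.\tag{14}$$
If $\Sigma_{\rm fin}\prec\Sigma_{\rm free}$ or $\Sigma_{\rm fin}\succ\Sigma_{\rm free}$, then (14) holds at every cluster point.

(ii) The set of coordinate-wise optimal cluster points is nonempty, and the distance from the iterates to this set converges to zero in density.

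(iii) If the iterates converge, even only in density, their limit is stationary.

(iv) If some cluster point has $\rho^\circ\in\mathcal R_+$, the whole sequence converges to it.

*Proof.* (i) Work along a subsequence with $z^{(i)}\to z^\circ$. By Lemmas 1 and 6, $z^\circ\in\mathcal Z$ and $R_k^\circ=U_k^\circ$.

Fix $k$ and omit it. By (4), $N^{(i)}(U^{(i)})^{1/2}$ is bounded. Let $(M,P')$ be a cluster value of $(N^{(i)}(U^{(i)})^{1/2},P^{(i)})$. Since $E^{(i)}\to0$,
$$U^\circ+(U^\circ)^{1/2}B^\top M-M^\top P'M=0.$$
Hence $M$ vanishes on $\ker U^\circ$. Together with $Y^{\circ\top}=-P'M(U^\circ)^{1/2}$, this gives
$$Y^{\circ\top}(U^\circ)^\dagger Y^\circ=P'MM^\top P'=X^\circ-P'.$$
So $P'=P(z^\circ)$, and $f(z^\circ)=2J_\infty$.

Suppose that $\|\Pi^{(i)}\|\to\infty$ along a further subsequence. By (S1) we may assume that $\Pi_k^{(i)}/\|\Pi^{(i)}\|$ tends to the same $\Lambda\in\mathcal L\setminus\{0\}$ for $k=0,\dots,T$. Condition (S2) gives
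$$\Lambda B_kU_k^\circ=0\quad\text{for all }k.\tag{15}$$
Under (14) this forces $\Lambda\in\mathcal L^\perp$, a contradiction. The multipliers are therefore bounded along the subsequence. In the limit they satisfy (S1), (S2) and $U_kH_kU_k=0$, so Proposition 1(ii) applies.

If $v^\top B_kU_k^\circ=0$ for all $k$, then also $v^\top B_kY_k^\circ=0$, and (1) gives $v^\top(\Sigma_{\rm fin}-\Sigma_{\rm free})v=0$. When this difference is definite, $v=0$. This proves (14).

(ii) By Lemma 6(iii) and Proposition 1(ii), every index set of positive upper density has a coordinate-wise optimal cluster point. Apply this first to all indices, and then to those at which the distance exceeds a given $\varepsilon>0$.

(iii) Let $z^{(i)}\to z^*$ in density. By the proof of (i), $P_k^{(i)}\to P_k^*$ in density. By Lemma 6(ii), the averages $\ell^{-1}\sum_{i<\ell}\Pi^{(i)}$ converge to some $\bar\Pi$ along a sequence of $\ell$.

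Conditions (S1) and (S2), and the expression for $H_kU_k$ in (4), are affine in $\Pi$. Their coefficients are bounded and converge in density. Averaging them, with the Cauchy–Schwarz inequality and Lemma 6(ii), shows that $(z^*,\bar\Pi)$ is weakly stationary.

With $\bar N_k=\bar\Pi_{k+1}B_k$, we also have
$$H_k^{(i)}\preceq I+B_k^\top N_k^{(i)}-(N_k^{(i)})^\top P_k^{(i)}\bar N_k-\bar N_k^\top P_k^{(i)}N_k^{(i)}+\bar N_k^\top P_k^{(i)}\bar N_k.$$
The averages of the right side converge to $H_k(z^*,\bar\Pi)$. By (13), the averages of the left side are at least $-(R_k^{(0)})^{-1}/\ell$. Hence (S4) holds.

(iv) This follows from Lemma 5. $\square$

### 4.3 Convergence of Algorithm 1 for Generic Targets

We first record that the iterates cannot escape from a strict local minimizer.

**Lemma 7.** Let $z^*$ be a strict local minimizer of $f$ on $\mathcal Z$. For each small $\varepsilon>0$ there is $\gamma>0$ with the following property. If $z\in\mathcal Z$ satisfies
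$$U_k\succ0,\qquad\|z-z^*\|<\varepsilon,\qquad f(z)<f(z^*)+\gamma,$$
then so does the output of the P-step of Algorithm 1 with $R_k=U_k$.

*Proof.* By Lemma 1, we can choose $\gamma>0$ such that $f\ge f(z^*)+\gamma$ at distance $\varepsilon$ from $z^*$. The objective (3) of the P-step is convex, dominates $f$, and equals $f$ at $z$. Hence $f\le f(z)$ on the segment from $z$ to the output. This segment cannot reach distance $\varepsilon$ from $z^*$. $\square$

**Theorem 2.** Suppose Assumption 1 holds and $\Sigma_{\rm fin}\notin\mathcal E$. For every $\rho^{(0)}\in\mathcal R_+$ there is a stationary pair $(z^*,\Pi^*)$ such that Algorithm 1 has the following properties.

(i) The iterates converge in density to the coordinate-wise optimal pair associated with $z^*$, whose cost is $J_\infty$. The averages $\ell^{-1}\sum_{i<\ell}z^{(i)}$ are admissible and converge to $z^*$.

(ii) Along the whole sequence, $i^{-1}(R_k^{(i)})^{-1}\to H_k^*$.

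(iii) If $z^*$ is a local minimizer of $f$ on $\mathcal Z$, or if $m=1$, the whole sequence of iterates converges.

*Proof.* (i) By (G1), all weakly stationary pairs with $f=2J_\infty$ have the same terminal multiplier $\Pi_T^*$. Lemma 6(iii) therefore gives $\Pi_T^{(i)}\to\Pi_T^*$ in density. Also $X_T^{(i)}=\Sigma_{\rm fin}$.

We proceed by backward induction. Suppose that $(X_{k+1}^{(i)},\Pi_{k+1}^{(i)})$ converges along an index set $\mathcal I$ of density one. Its limit determines a matrix $\Theta_k^*$. Let $\mathsf P$ be the orthogonal projection onto $\mathrm{Im}(\Theta_k^*)_+$.

By Lemma 3, a weakly stationary limit along $\mathcal I$ has $U_k-H_k=\Theta_k^*$ and $\Theta_k^*U_k=U_k^2$. Thus $\mathrm{Im}\,U_k$ is spanned by eigenvectors of $\Theta_k^*$ with positive eigenvalues, and $U_k$ agrees with $\Theta_k^*$ there. It follows that $0\preceq U_k\preceq(\Theta_k^*)_+$ and
$$\langle\mathsf P,H_k\rangle=-\mathrm{Tr}\big((\Theta_k^*)_+-U_k\big)\le-\|U_k-(\Theta_k^*)_+\|.\tag{16}$$

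Define
$$s_i:=\langle\mathsf P,H_k^{(i)}\rangle+\|U_k^{(i)}-(\Theta_k^*)_+\|.$$
By (5), this sequence is bounded above. By (16) and Lemmas 2 and 6(iii), its positive part converges to zero in density. Hence $\limsup_\ell\ell^{-1}\sum_{i<\ell}s_i\le0$. On the other hand, (13) gives
$$\sum_{i<\ell}\langle\mathsf P,H_k^{(i)}\rangle\ge-\langle\mathsf P,(R_k^{(0)})^{-1}\rangle.$$
Subtracting, we obtain $\ell^{-1}\sum_{i<\ell}\|U_k^{(i)}-(\Theta_k^*)_+\|\to0$.

So $(X_{k+1}^{(i)},\Pi_{k+1}^{(i)},U_k^{(i)})$ converges along a set of density one. By Lemma 3(i) and (S1), all weakly stationary limits along this set have the same $(X_k,Y_k,\Pi_k)$. Lemma 6(iii) shows that these variables also converge in density. This completes the induction.

The limit $(z^*,\Pi^*)$ is weakly stationary and has $U_k^*=(\Theta_k^*)_+$, so it is stationary. The remaining claims follow from Lemma 6, Proposition 1(ii) and convexity of $\mathcal Z$.

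(ii) We claim that
$$\|\Pi^{(i)}\|\le c(1+r_i).\tag{17}$$
Otherwise there is a subsequence with $\|\Pi^{(i)}\|/(1+r_i)\to\infty$ and $z^{(i)}\to z^\circ$. As in Theorem 1, we obtain $\Lambda\in\mathcal L\setminus\{0\}$ satisfying (15). Dividing the second identity of (4) by $\|\Pi^{(i)}\|$ also gives $Y_k^\circ\Lambda B_k=0$. This contradicts (G2).

By (17), $\|H_k^{(i)}\|\le c(1+r_i^2)$. By Lemma 6(ii), an index set of density zero therefore contributes nothing to the limiting average of $H_k^{(i)}$. Since $H_k^{(i)}\to H_k^*$ in density, the averages converge to $H_k^*$. Now sum (13).

(iii) Suppose that $z^*$ is a local minimizer. Any nearby point with the same value is also a local minimizer, and is stationary by Proposition 2. By (G1), Lemma 3(i) and (S1), it equals $z^*$. So the minimizer is strict. By (i), some iterate satisfies the conditions of Lemma 7, and then all later iterates do. Since $\varepsilon$ is arbitrary, $z^{(i)}\to z^*$.

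If $m=1$, then $r_i=\sum_k|E_k^{(i)}|\to0$. By (17) the multipliers are bounded, so every cluster point of $(z^{(i)},\Pi^{(i)})$ is weakly stationary. By (G1), $\Pi_T^{(i)}\to\Pi_T^*$.

Whenever $(X_{k+1}^{(i)},\Pi_{k+1}^{(i)})$ converges, the cluster values of $U_k^{(i)}$ lie in $\{0,\Theta_k^*\}$. Its successive differences tend to zero, so $U_k^{(i)}$ converges. Lemma 3(i) and (S1) then give convergence of $(X_k^{(i)},Y_k^{(i)},\Pi_k^{(i)})$. Backward induction finishes the proof. $\square$

**Remark 2.** If $R_k^*$ is singular, Lemma 6(ii) gives $\|R_k^{(i)}-R_k^*\|\ge1/(c(i+1))$. Algorithm 1 can therefore never converge linearly to a degenerate prior.

### 4.4 Convergence Analysis of Algorithm 2

By Lemma 1, state priors cannot degenerate along the iteration. This removes both the exceptional iterations and the obstruction in Remark 2.

**Theorem 3.** Suppose Assumption 1 holds. For every $S^{(0)}\succ0$, the whole sequence $(\pi^{(i)},\rho^{(i)})$ of Algorithm 2 is admissible, has nonincreasing cost, and converges to a pair $(\pi^*,\rho^*)$. The limit is stationary and satisfies
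$$\pi^*\in\arg\min_\pi J(\pi,\rho^*),\qquad\rho^*\in\arg\min_{\rho\in\mathcal R}J(\pi^*,\rho),$$
whether or not $\rho^*$ is degenerate. If $\Sigma_{\rm fin}\notin\mathcal E$, there is $q\in(0,1)$ such that
$$\|z^{(i)}-z^*\|\le cq^i,\qquad0\le J(\pi^{(i)},\rho^{(i)})-J(\pi^*,\rho^*)\le cq^{2i}.$$

*Proof.* Using $z^{(i)}$ as a competitor in the next P-step gives $f(z^{(i+1)})\le f(z^{(i)})$. By Lemma 1, $c^{-1}I\preceq S_k^{(i)}\preceq cI$. Lemma 5 gives convergence to a stationary point $z^*$, and Proposition 1(ii) gives coordinate-wise optimality.

Now let $\Sigma_{\rm fin}\notin\mathcal E$. Take multipliers from Proposition 2, normalized by $\Pi_0^{(i)}\in\mathcal L$. They are bounded by (S4), (5) and (10). Put
$$\Gamma_k^{(i)}:=(X_k^{(i)})^{-1}-(S_k^{(i)})^{-1}.$$
With $d_i$, $e_i$ and $F$ as in Lemma 5, we have $\|\Gamma^{(i)}\|\le cd_i\to0$. Equation (10) is (S1) at time $k$ with $\Pi_k^{(i)}+\Gamma_k^{(i)}$ in place of $\Pi_k^{(i)}$. Lemma 3 therefore gives $z^{(i)}=\Psi(\Pi_0^{(i)},\Gamma^{(i)})$.

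We claim that, for all large $i$,
$$\|z^{(i)}-z^*\|\le c\|\Gamma^{(i)}\|.\tag{18}$$
Since the multipliers are bounded, it suffices to prove this along any subsequence on which $\Pi^{(i)}$ converges, say to $\Pi^*$. By Lemma 2, $(z^*,\Pi^*)$ is stationary. Hence $z^*=\Psi(\Pi_0^*,0)$ and $\psi(\Pi_0^*)=\Sigma_{\rm fin}$. Since $z^{(i)}$ also has terminal covariance $\Sigma_{\rm fin}$, (G3) and the local Lipschitz property of $\Psi$ give
$$\|\Pi_0^{(i)}-\Pi_0^*\|\le c\|\psi(\Pi_0^{(i)})-\Sigma_{\rm fin}\|\le c\|\Gamma^{(i)}\|.$$
A second use of the Lipschitz property proves (18).

We have $F(S^*)=f(z^*)$. Use $z^*$ as a competitor in $F(S^{(i+1)})$, and then apply (18) and (12):
$$e_{i+1}\le\sum_kD(X_k^*,X_k^{(i)})\le c\|z^{(i)}-z^*\|^2\le cd_i^2\le c(e_i-e_{i+1}).$$
Thus $e_i$ decays geometrically. The two estimates follow from $\|z^{(i)}-z^*\|^2\le ce_i$ and $0\le f(z^{(i)})-f(z^*)\le e_i$. $\square$

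## 5 Generalized Schrödinger Bridges with Reference Refinement

Suppose that $W_k=0$ and that every $B_k$ has full column rank. Let $\mathbb P^\pi$ be the law of the state path under $\pi$, and $\mathbb Q^\rho$ its law under independent inputs $u_k\sim\rho_k$. In our coordinates, the bridge problem of [7] minimizes
$$\mathcal D_{\rm KL}[\mathbb P\|\mathbb Q^\rho]+\mathbb E_{\mathbb P}\Big[\sum_k\tfrac12\|B_k^\dagger(x_{k+1}-x_k)\|^2\Big]$$
over $\rho\in\mathcal R$ and path laws $\mathbb P$ with the prescribed endpoint marginals.

By [7, Lemma 2 and Proposition 4], this objective equals $J(\pi,\rho)$ at $(\mathbb P^\pi,\mathbb Q^\rho)$, and any admissible $\mathbb P$ can be replaced by some $\mathbb P^\pi$ at no greater cost. The bridge algorithm of [7] generates the path laws of Algorithm 1.

**Corollary 1.** Suppose also that Assumption 1 holds. For $\Sigma_{\rm fin}\notin\mathcal E$, the bridge algorithm of [7] converges weakly, along a set of iterations of density one, to a coordinate-wise optimal pair. For every target, the whole sequence of path laws generated by Algorithm 2 converges weakly to such a pair.

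*Proof.* The correspondence above preserves coordinate-wise optimality, and Gaussian path laws depend continuously on their parameters. Apply Theorems 2 and 3. $\square$

## 6 Examples

The first example shows that the nondegeneracy hypothesis of [7, Theorem 2] can fail for an open set of boundary covariances and for every initialization.

**Example 1.** Let $n=m=1$, $T=2$ and $x_{k+1}=2x_k+u_k$, and suppose that $|\Sigma_{\rm fin}-16\Sigma_{\rm ini}|\le3$. After normalization, $B_0=2$, $B_1=1$, and this condition reads $|X_2-X_0|\le3$.

Suppose that Algorithm 1 has a nondegenerate cluster point. By Theorem 1 it is stationary. Lemma 3 gives a number $\mu>1$ such that, for $k=0,1$,
$$X_k\Pi_k^2-\Pi_k=\mu,\qquad U_k=B_k^2\mu-1.$$
Put $g_k=B_k^2-1/\mu$ and $\tau_k=1-g_k\Pi_k$. By (6) and (7), $\tau_k>0$, the numbers $\Pi_0,\Pi_1$ have the same sign, and
$$X_{k+1}=\tau_k^2X_k+g_k\tau_k.$$
If $\Pi_k<0$, then $X_{k+1}>X_k+g_k$. If $\Pi_k>0$, then $X_k\Pi_k>1$ and $X_{k+1}<\tau_kX_k<X_k-g_k$. In both cases $|X_2-X_0|>g_0>3$, a contradiction. Every cluster point is therefore degenerate.

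The second example shows that stationarity cannot be replaced by global optimality in general.

**Example 2.** Let $n=m=1$, $T=3$, $A_k=B_k=1$, $\Sigma_{\rm ini}=1/4$, $W_0=W_2=0$ and $W_1=\lambda-1/4$, with $\lambda$ large. Put
$$U=\tfrac9{16}\lambda-\tfrac14,\qquad Q=\frac U{1+U},\qquad\tau=1+\tfrac34Q.$$
Let $z^*$ use zero input at times $0$ and $1$, and $(K_2,V_2)=(\tau-1,Q\tau)$. Take $\Sigma_{\rm fin}=\tau^2\lambda+Q\tau$. Assumption 1 holds, since the last step is noise-free and can reach any positive variance.

Substitution shows that $z^*$ is stationary, with
$$\Pi_0=\Pi_1=\Pi_2=-\tfrac34,\qquad\Pi_3=-\frac3{4\tau},\qquad H_0=H_1=\tfrac7{64},\qquad H_2=0.$$
In particular $L_0^*,L_1^*\succ0$. For $z\in\mathcal Z$ near $z^*$, put $s=|Y_0|+U_0+|Y_1|+U_1$. By (1), $|X_k-X_k^*|\le2s$, so (8) gives $f(z)-f(z^*)\ge c^{-1}s-cs^2$. If $s=0$ and $z\ne z^*$, then $f(z)>f(z^*)$ by Proposition 2. Thus $z^*$ is a strict local minimizer.

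Now use $(K_0,V_0)=(0,35/4)$ and $(K_1,V_1)=(1,1)$ instead. These steps add $75/4+\log10<22$ to $f$ and give $X_2=\lambda+147/4$. Keep $V_2$, and meet the target by choosing $(1+K_2)\sqrt{X_2}=\tau\sqrt\lambda$. As $\lambda\to\infty$, the change in $U_2$ tends to $-441/16<-27$, and the information term $\log(U_2/V_2)$ also decreases. Hence $z^*$ is not globally optimal for large $\lambda$.

Algorithm 2 started at $S_k^{(0)}=X_k^*$ stays at $z^*$. For Algorithm 1, move $z^*$ slightly toward a point of $\mathcal Z$ with all $U_k\succ0$. Since $f-\sum_k\log|X_k|$ is convex, the new point meets the conditions of Lemma 7. With its input covariances as the initial prior, Algorithm 1 stays near $z^*$, and so $J_\infty>\inf J$.

## 7 Conclusion

We analyzed alternating optimization for MI optimal density control without assuming a nondegenerate limit prior. For generic targets, the algorithm of [7] converges in density to a single stationary, coordinate-wise optimal point. With state priors, the whole sequence converges for all data, and it converges linearly for generic targets.

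Two questions about the original algorithm remain open. We do not know whether its exceptional iterations can always be removed, or whether a cluster point violating (14) can fail to be coordinate-wise optimal.
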